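# Refunding the Selection Charge While Keeping Anytime Validity: Sharp Limits for e-Process Methods in Dose-Ranging Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The selection-premium method of de la Peña, Lin, Alemayehu and de la Peña subtracts a running ledger of charges from the best observed dose effect. The trial can then be monitored as if it had a single dose. Once a winner separates, its optimism vanishes exponentially fast, but the ledger never goes down. This paper asks how much of it can be refunded. Suppose outcomes are independent and Gaussian with known variance $\sigma^2$, and let $\Delta_j$ be the gap between the best and the $j$th best dose. Among final charges that do not increase when a gap widens, the least attainable one is exactly $\max_{j\ge2}\sigma^2\log j/\Delta_j$. An explicit rule, valid in finite samples for all means, reaches this amount to any prescribed tolerance without knowing the gaps. Whenever the best dose is unique, the amount is at most $\log2\approx0.69$ times the expected ledger. With many doses and one winner, we also find the best charge at each look to first order. The ledger is then optimal among charges that never decrease, while the optimal refund starts at separation and grows to one half.

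## 1 Introduction

### 1.1 The decision problem

A trial compares $K\ge2$ doses with one control. At each look $t=1,2,\ldots$ it observes $X_{t,k}\sim N(\mu_k,\sigma^2)$ from dose $k$ and $X_{t,0}\sim N(\mu_0,\sigma_0^2)$ from the control. All outcomes are independent and the variances are known. We choose units with $\sigma=1$ and put $v=1+\sigma_0^2$.

| Symbol | Meaning |
|---|---|
| $U_{t,k}$, $C_t$ | cumulative outcomes of dose $k$ and of the control |
| $M_t$, $D_t$ | the largest $U_{t,k}$, and its lead over the second largest |
| $\widehat\delta_{\max,t}$ | the raw best effect $(M_t-C_t)/t$ |
| $\mu_*$, $\delta_*$ | the best dose mean, and the best effect $\mu_*-\mu_0$ |
| $\Delta_j$ | $\mu_*$ minus the $j$th largest dose mean |
| $n$ | $\#\{j:\Delta_j\le\Delta_2\}$, counting the best dose and its runners-up |
| $\xi$, $e_k$ | a standard normal vector, and the $k$th unit vector |

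De la Peña, Lin, Alemayehu and de la Peña [1] use the selection premium of [2] and its ledger,
$$
\operatorname{sp}(u)=\mathbb E\max_k(u_k+\xi_k)-\max_ku_k,\qquad A_t=\sum_{s=0}^{t-1}\operatorname{sp}(U_s).
$$
They prove that
$$
\widehat\delta_{\max,t}-\frac{A_t}{t}-\frac{q_\alpha(vt;\rho)}{t}\tag{1}
$$
is a lower confidence sequence for $\delta_*$. Here $q_\alpha(V;\rho)$ is the value of $R$ at which $\int_0^\infty e^{\lambda R-\lambda^2V/2}\pi_\rho(\lambda)\,d\lambda=1/\alpha$, and $\pi_\rho$ is the half-normal density with precision $\rho$. One ledger serves every level, clinical margin and mixing law.

When the best dose is unique, the ledger and the bias it corrects behave differently.

1. **The optimism disappears.** Summing over the rivals of the best dose gives $0\le\mathbb EM_t-t\mu_*\le K\sqrt t\,e^{-\Delta_2^2t/4}$.
2. **The ledger stays.** It increases to a positive, finite limit $A_\infty$ [1, Proposition 4.4].

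The trial therefore keeps paying for a competition that has ended. We ask how much of this payment can be returned.

### 1.2 Statistical guarantee

A *charge* is a nonnegative adapted process $B_t$. Put
$$
L_t^B(\lambda;\delta)=\exp\{\lambda(M_t-C_t-t\delta-B_t)-\lambda^2vt/2\}.
$$
Call $B$ *safe* if $\mathbb EL_\tau^B(\lambda;\delta_*)\le1$ for all means, all $\lambda\ge0$ and all bounded stopping times $\tau\ge1$. Equivalently, every mixture over $\lambda$ is an e-process. Markov's inequality at the first crossing shows that any safe charge may replace $A_t$ in (1). The ledger is safe by [1, Theorem 4.3].

The control contributes to $L_t^B$ a likelihood ratio that moves $\mu_0$ to $\mu_0-\lambda\sigma_0^2$. Since $\mu_0$ is arbitrary, safety is equivalent to
$$
\mathbb EZ_\tau\le1,\qquad Z_t:=\exp\{\lambda(M_t-t\mu_*-B_t)-\lambda^2t/2\},\tag{2}
$$
again for all means, $\lambda$ and $\tau$. From now on $\mu$ denotes the vector of dose means.

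A *tariff* is a function $b(\Delta_2,\ldots,\Delta_K)$ that specifies a final charge. It is *attainable* if, for each $\varepsilon>0$, a single safe charge satisfies
$$
\limsup_{t\to\infty}\mathbb E_\mu B_t\le(1+\varepsilon)b+\varepsilon\qquad\text{whenever }\Delta_2>0.
$$
It is *monotone* if widening gaps never increases it. The main result, Theorem 4.3, is that the least attainable monotone tariff is
$$
b_*:=\max_{2\le j\le K}\frac{\log j}{\Delta_j}.\tag{3}
$$
Proposition 2.2 compares $b_*$ with the ledger. Theorem 4.4 shows what changes without monotonicity, and Theorem 5.1 determines how fast the refund can be paid.

### 1.3 Related work

**Anytime-valid corrections for the maximum.** An armwise union bound replaces $q_\alpha$ by $q_{\alpha/K}$. Its cost on the cumulative scale grows like $\sqrt{t/\log t}$. The ledger has bounded cost under a unique best dose. So does scoring each block with the previous leader, in the manner of Luedtke and van der Laan [3]. Section 2 shows that $b_*$ lies below the expected cost of both.

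**E-processes beyond supermartingales.** Safety is the stopped form of the sub-Gaussian condition of Howard et al. [4]. The drift condition of [1, Theorem 3.1] allows no refund, because at equal means it forces each predictable increment to be at least the premium. We instead compare $Z_t$ with a martingale that depends on the unknown means. Ramdas et al. [5] showed the power of this general strategy in testing exchangeability.

**Inference after choosing a winner.** At a fixed look, corrections that adapt to the observed gaps are given in [6, 7, 8]. They are calibrated to a chosen level, which a charge is not allowed to know. Lemma 4.1 uses the truncated normal argument of Lee et al. [9]. Combining it with a simultaneous bound follows the hybrid idea of Andrews, Kitagawa and McCloskey [6].

**Lower bounds and regret.** Our changes of measure follow the tradition of Lai and Robbins [10] and of sparse signal detection [11]. The order $\log K/\Delta_2$ is familiar as the optimal regret for stochastic experts [12]. The contributions here are the exact tariff, its attainment under optional stopping, and the refund schedule.

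## 2 The selection ledger after separation

We first measure what the ledger costs. Let $S_j=\max_{k\le j}\xi_k-\xi_1$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Lemma 2.1 (Second moment of the Gaussian lead).** *For every $j\ge1$, $\mathbb ES_j^2\ge\log j/\log2$, with equality at $j=2$.*

*Proof.* Let $I(x)=\mathbb E(x-\xi_1)_+=x\Phi(x)+\varphi(x)$. We have
$$
S_{j+1}^2-S_j^2=\int2(x-\xi_1)\mathbf 1\{\max_{k\le j}\xi_k<x<\xi_{j+1}\}\,dx.
$$
Taking expectations gives the first formula below. The second is Frullani's integral after a change of variable:
$$
\mathbb ES_{j+1}^2-\mathbb ES_j^2=\int2I\,\Phi^{j-1}(1-\Phi)\,dx,\qquad
\log\frac{j+1}{j}=\int\frac{\varphi\,\Phi^{j-1}(1-\Phi)}{\log(1/\Phi)}\,dx.
$$
Their ratio is the mean of $\chi=2I\log(1/\Phi)/\varphi$ under a density that increases with $j$ in likelihood ratio order. At $j=1$ the ratio is $1/\log2$. It therefore suffices to show that $\chi$ is nondecreasing.

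Let $X$ have the law of $x-\xi_1$ given $\xi_1<x$, and put $m_k=\mathbb EX^k$. Integration by parts gives $m_{k+1}=xm_k+km_{k-1}$ for $k\ge1$. Then
$$
(\log\chi)'=\frac{m_2}{m_1}-\frac{\varphi}{\Phi\log(1/\Phi)},
$$
so we need $f:=\log(1/\Phi)-\varphi m_1/(\Phi m_2)\ge0$. Clearly $f(+\infty)=0$. Using $(\Phi m_1)'=\Phi$ and $(\Phi m_2)'=2\Phi m_1$,
$$
f'=-\frac{\varphi}{\Phi m_2^2}\{(m_2-m_1^2)(m_2+1)-m_1^2\}.
$$
For $Q=X^2-xX$, the recursion gives $\operatorname{Cov}(X,Q)=m_1$ and $\operatorname{Var}Q=m_2+1$. The braces are nonnegative by Cauchy–Schwarz. Hence $f'\le0$ and $f\ge0$. ∎

The lemma gives a comparison that holds at every configuration.

**Proposition 2.2 (Expected total ledger).** *Let $G(u)=\mathbb E\max_k(\xi_k-u\Delta_k)$. If $\Delta_2>0$, then*
$$
\frac{b_*}{\log2}\le2\int_0^\infty G(u)\,du\le\mathbb EA_\infty\le2\int_0^\infty G(u)\,du+\operatorname{sp}(0).\tag{4}
$$

*Proof.* The function $G$ is convex and continuously differentiable, and $0\le G(u)\le Ke^{-u^2\Delta_2^2/4}$. Thus $g(u):=G(u)-uG'(u)$ is nonnegative and nonincreasing, and $\int_0^\infty g=2\int_0^\infty G$.

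Adding one centered block to $U_s$ raises its variance from $s$ to $s+1$. So $\mathbb E\operatorname{sp}(U_s)$ is the increment of $w\mapsto\sqrt w\,G(s/\sqrt w)$ over $[s,s+1]$. Differentiating and summing,
$$
\mathbb EA_t=\int_0^tg\!\left(\frac{\lfloor w\rfloor}{\sqrt w}\right)\frac{dw}{2\sqrt w}.\tag{5}
$$
The last two inequalities in (4) follow from $(\sqrt w-1)_+\le\lfloor w\rfloor/\sqrt w\le\sqrt w$ and $g(0)=\operatorname{sp}(0)$.

For the first, subtract $\xi_1$ inside the maximum and keep only $k\le j$. This gives $G(u)\ge\mathbb E(S_j-u\Delta_j)_+$, so $2\int_0^\infty G\ge\mathbb ES_j^2/\Delta_j$. Apply Lemma 2.1 and maximize over $j$. ∎

For $K=2$ we have $2\int G=1/\Delta_2$, so the constant $\log2$ is sharp as $\Delta_2\to0$. In general, (4) shows that the expected ledger is within one premium of a monotone tariff.

Scoring each block with the previous leader, starting from a random dose, obeys the same lower bound. Its limiting expected shortfall from $M_t$ is $\sum_{s\ge0}\{-G'(\sqrt s)\}\ge2\int G$.

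## 3 From safety to a minimum charge

A clear winner can also arise as a large deviation from a tie. A safe charge must cover that deviation for every tied dose. To make this precise, let
$$
\Lambda_{t,k}=\exp\{\lambda(U_{t,k}-t\mu_k)-\lambda^2t/2\},
$$
the likelihood ratio of $\mu+\lambda e_k$ to $\mu$. When dose $k$ leads at look $t$,
$$
Z_t=\Lambda_{t,k}\exp\{-\lambda B_t-\lambda t(\mu_*-\mu_k)\}.\tag{6}
$$

**Theorem 3.1 (No full refund).** *Every attainable tariff satisfies $b\ge\log n/\Delta_2$. Every attainable monotone tariff satisfies $b\ge b_*$.*

*Proof.* Take a configuration with the given gaps and put $\lambda=\Delta_2$. Lower its best mean by $\lambda$. The resulting vector $\mu$ has a set $N$ of $n$ tied best doses. For each $k\in N$, the vector $\mu+\lambda e_k$ has the original gaps.

Under $\mu+\lambda e_k$, dose $k$ fails to lead at look $t$ with probability at most $Ke^{-\lambda^2t/4}$. By (6), $B_t\ge0$ and Jensen's inequality,
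$$
\mathbb E_\mu Z_t\ge\sum_{k\in N}\mathbb E_{\mu+\lambda e_k}\!\left[e^{-\lambda B_t};\,k\text{ leads}\right]
\ge\sum_{k\in N}e^{-\lambda\mathbb E_{\mu+\lambda e_k}B_t}-K^2e^{-\lambda^2t/4}.\tag{7}
$$
The left side is at most one. Letting $t\to\infty$ and then $\varepsilon\to0$ gives $ne^{-\Delta_2b}\le1$.

Now suppose $b$ is monotone and fix $j$. Widen $\Delta_2,\ldots,\Delta_{j-1}$ to $\Delta_j$. This does not increase $b$. The new configuration has smallest gap $\Delta_j$ and $n\ge j$, so $b\ge\log j/\Delta_j$. ∎

The worst-case constant $\log K$ does not depend on requiring all mixing laws. Call a charge *symmetric* if relabeling the doses leaves it unchanged. Suppose a symmetric charge uses only dose data, and require only that one half-normal mixture have mean at most one at each look. Integrate (7) against $\pi_\rho$ at $\mu=0$ and apply Fatou's lemma. This gives
$$
\sup_{\Delta>0}\ \Delta\,\limsup_{t\to\infty}\mathbb E_{\Delta e_1}B_t\ge\log K.
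$$

## 4 A refundable charge

### 4.1 The GO rule

Fix a tolerance $\varepsilon\in(0,1]$ and define
$$
h_t=\sqrt{3\log(30t^2/\varepsilon)},\qquad H_t=\sqrt t\left(\sqrt{2\log K}+9h_t\right).
$$
Let $\widehat\Delta_{t,j}$ be the gap between the largest and the $j$th largest sample mean. We use two candidate charges:
$$
B_t^{(1)}=D_t+H_t-\sqrt{D_t^2+2D_tH_t},\qquad
B_t^{(2)}=\begin{cases}(1+\varepsilon)\displaystyle\max_{j\ge2}\frac{\log j}{\widehat\Delta_{t,j}},&D_t\ge20H_t/\varepsilon,\\[2mm]\infty,&\text{otherwise.}\end{cases}
$$
The first starts to fall as soon as a lead opens. The second settles the final amount once the gaps are well estimated. Set
$$
B_t^\varepsilon=\varepsilon+\min\{B_t^{(1)},B_t^{(2)}\}.\tag{8}
$$
At clinical margin $\delta_0$, the rule declares GO when
$$
\boxed{\quad\widehat\delta_{\max,t}\ge\delta_0+\frac{B_t^\varepsilon}{t}+\frac{q_\alpha(vt;\rho)}{t}.\quad}
$$

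### 4.2 Two bounds at a single look

We compare each candidate with the same weighted average of the martingales $\Lambda_{t,k}$. The fixed fee $\varepsilon$ in (8) creates slack of order $\lambda$. The excess over that average must therefore also be of order $\lambda$.

Both bounds use the following standardized setting. Fix $a>0$, $h\ge3$ and $0=\gamma_1\le\cdots\le\gamma_K$. Put
$$
\theta=\sqrt{2\log K}+9h,\qquad\omega=e^{-h^2/2},\qquad Y=\xi-\gamma,\qquad N=\{k:\gamma_k\le\varepsilon a/5\}.
$$
Let $x=Y_J$ be the largest coordinate of $Y$, let $y$ be the second largest, and put $d=x-y$. Fix positive weights $(p_k)_{k\in N}$ summing to one. For a random charge $\beta\in[0,\infty]$, define
$$
\Lambda_k=e^{a\xi_k-a^2/2},\qquad W=\sum_{k\in N}p_k\Lambda_k,\qquad Z=e^{a(x-\beta)-a^2/2}=\Lambda_Je^{-a(\gamma_J+\beta)}.
$$
If $N=\{J\}$, then $Z\le W$.

**Lemma 4.1 (Early refund).** *If $\beta=d+\theta-\sqrt{d^2+2d\theta}$, then $\mathbb E(Z-W)_+\le8ah\omega$.*

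*Proof.* The charge $\beta$ lies in $(0,\theta]$ and decreases in $d$. Put $R=x-\beta$ and $s=\theta-y$. Since $d+\theta=x+s$,
$$
R+s=\sqrt{(x+s)^2-\theta^2},\qquad x^2-R^2=\theta^2-2\beta s=\theta^2\frac{x+R}{x+R+2s}.\tag{9}
$$
Let $\bar\xi=\sum_Np_k\xi_k$, a centered normal variable with variance at most one. Jensen's inequality gives $W\ge e^{a\bar\xi-a^2/2}$, so
$$
\mathbb E(Z-W)_+\le a\int_{\mathbb R}e^{ar-a^2/2}\,\mathbb P(\bar\xi<r<R,\ Z>W)\,dr.\tag{10}
$$
The range $r<-h$ contributes at most $a\omega$. On $r\ge-h$, a probability bounded by $\omega e^{-r_+^2/2}$ contributes at most
$$
\kappa:=a\omega(h+\sqrt{2\pi}).
$$
We show that this range contributes at most $4\kappa$.

Let $\mathcal G$ be generated by $J$ and $(Y_j)_{j\ne J}$. Given $\mathcal G$, the variable $x$ is $N(-\gamma_J,1)$ truncated to $(y,\infty)$. Its hazard rate at $w$ is at least $w_+$. Hence $T:=x_+^2-y_+^2$ satisfies
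$$
\mathbb P(T\ge c\mid\mathcal G)\le e^{-c/2}\qquad(c\ge0).\tag{11}
$$
In particular, the event $F_r=\{T\ge r_+^2+h^2\}$ contributes at most $\kappa$. Now suppose $R>r\ge-h$ and $Z>W$.

*Case 1: $s\le4h$.* Here $x\ge y\ge\theta-4h>0$. Using this bound when $r<0$, and (9) when $r\ge0$,
$$
x^2\ge r_+^2+\theta(\theta-8h)\ge r_+^2+2\log K+h^2.
$$
A union bound over doses shows that this case contributes at most $\kappa$.

*Case 2: $4h<s\le3\theta/2$.* The value of $x$ at which $R=-h$ is
$$
x_0=\sqrt{(s-h)^2+\theta^2}-s\ge\sqrt{s^2+\theta^2}-s-h.
$$
If $s\le\theta$, then $y\ge0$, $x_0\ge0.3\theta$ and $x_0-y\ge(s-h)^2/(2.5\theta)\ge3.6h^2/\theta$. If $s>\theta$, then $y<0$ and $x_0\ge0.3\theta-h\ge h$. In both situations $x_0\ge y_+$ and $x_0^2-y_+^2\ge h^2$.

For fixed $y$, (9) shows that $x^2-R_+^2$ is nondecreasing in $x\ge y_+$. Since $x>x_0$, we get $T\ge R_+^2+h^2$. This case lies within $F_r$.

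*Case 3: $s>3\theta/2$.* Here $y<-\theta/2$, so $T=x_+^2\ge r_+^2$. Because $Z>W$, the index $j=\min(N\setminus\{J\})$ exists. It equals $1$ or $2$. The event that $j$ exists and $\xi_j<-h$ belongs to $\mathcal G$ and has probability at most $\omega$. By (11) it contributes at most $\kappa$.

Otherwise $-\theta/2>y\ge-h-a/5$. This forces $a>\theta$, and then $s\le3a/2$. For $r\ge a/2$, (9) gives $x^2-R^2\ge\theta^2/4\ge h^2$, so $F_r$ occurs. For $r<a/2$, (11) bounds the contribution by
$$
a\int_{-h}^{a/2}e^{ar-a^2/2-r_+^2/2}\,dr\le a\left\{he^{-a^2/2}+\sqrt{2\pi}\,\Phi(-a/2)\right\}\le\kappa.
$$

The total is at most $a\omega+4\kappa\le8ah\omega$. ∎

For the second bound, let $\Omega_k=\{\|\xi-ae_k\|_\infty\le2\theta\}$. Call an outcome *regular* if
$$
d\ge20\theta/\varepsilon,\qquad N\ne\{J\},\qquad\Omega_J\text{ occurs},\qquad\gamma_J\le\theta.
$$
The first three conditions give, for $j\in N\setminus\{J\}$,
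$$
x-Y_j\le(1+\varepsilon/5)a+4\theta\le(1+\varepsilon/5)a+(\varepsilon/5)(x-Y_j).
$$
They therefore imply
$$
d\le\max_{j\in N}(x-Y_j)\le(1+\varepsilon)a,\qquad a\ge10\theta/\varepsilon.\tag{12}
$$
In particular, $J\in N$ and $|N|\ge2$ on every regular outcome.

**Lemma 4.2 (Final settlement).** *Suppose $\beta=\infty$ when $d<20\theta/\varepsilon$, and $a\beta\ge\log(1/p_J)$ on regular outcomes. Then $\mathbb E(Z-W)_+\le a\omega$.*

*Proof.* On a regular outcome, $Z\le p_J\Lambda_J\le W$. If $Z>W$, the first two regularity conditions hold. So either $\Omega_J$ fails, or (12) holds and $\gamma_J>\theta$.

Under the law with density $\Lambda_k$, the vector $\xi-ae_k$ is standard normal. Thus $\Omega_k$ fails with probability at most $Ke^{-2\theta^2}$. In the other situation, $Z\le\Lambda_Je^{-10\theta^2}$. Summing over the possible leaders,
$$
\mathbb E[Z;\,Z>W]\le K^2e^{-2\theta^2}+Ke^{-10\theta^2}\le\omega.
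$$
This proves the lemma for $a\ge1$.

If $a<1$, then (12) is impossible, so $Z>W$ forces $m:=\|\xi\|_\infty>2\theta-1$. Also $Z-W\le e^{am}-e^{-am}\le ae^m$. Therefore
$$
\mathbb E(Z-W)_+\le a\,\mathbb E[e^m;\,m>2\theta-1]\le2aKe^{1/2}\Phi(2-2\theta)\le a\omega.\qquad∎
$$

### 4.3 Anytime validity and the least tariff

The comparison martingale is the same at every look, so the two bounds can be summed over time.

**Theorem 4.3 (Least monotone tariff).** *The charge $B^\varepsilon$ is safe. If $\Delta_2>0$, then*
$$
B_t^\varepsilon\longrightarrow(1+\varepsilon)b_*+\varepsilon\qquad\text{almost surely and in mean.}
$$
*Consequently, a monotone tariff $b$ is attainable if and only if $b\ge b_*$.*

*Proof.* Fix $\mu$ and $\lambda>0$, and label the doses in decreasing order of mean. Let
$$
N=\{k:\Delta_k\le\varepsilon\lambda/5\},\qquad W_t=\frac1{|N|}\sum_{k\in N}\Lambda_{t,k}.
$$
Then $W_t$ is a martingale with mean one. At look $t$, apply Section 4.2 with
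$$
\xi_k=\frac{U_{t,k}-t\mu_k}{\sqrt t},\qquad\gamma_k=\Delta_k\sqrt t,\qquad a=\lambda\sqrt t,\qquad h=h_t,\qquad p_k=\frac1{|N|}.
$$
Lemma 4.1 applies to $\beta=B_t^{(1)}/\sqrt t$. On a regular outcome, (12) gives $\widehat\Delta_{t,|N|}\le(1+\varepsilon)\lambda$, so $\lambda B_t^{(2)}\ge\log|N|$. Hence Lemma 4.2 applies to $\beta=B_t^{(2)}/\sqrt t$.

Let $Z_t^{(i)}$ be the process (2) for $B^{(i)}$. Since $he^{-h^2/2}\le e^{-h^2/3}$ for $h\ge3$,
$$
\sum_{t\ge1}\sum_{i=1}^2\mathbb E(Z_t^{(i)}-W_t)_+\le\sum_{t\ge1}9\lambda\sqrt t\,\frac{\varepsilon}{30t^2}\le\lambda\varepsilon.
$$
The process for $B^\varepsilon$ is $Z_t=e^{-\lambda\varepsilon}\max_iZ_t^{(i)}$. For every bounded stopping time,
$$
\mathbb EZ_\tau\le e^{-\lambda\varepsilon}(\mathbb EW_\tau+\lambda\varepsilon)=e^{-\lambda\varepsilon}(1+\lambda\varepsilon)\le1.
$$

Now let $\Delta_2>0$. The strong law gives $\widehat\Delta_{t,j}\to\Delta_j$, while $H_t=o(t)$. Thus $B_t^{(2)}\to(1+\varepsilon)b_*$ and $B_t^{(1)}\sim H_t^2/(2D_t)\to\infty$ almost surely.

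For large $t$, on $\{D_t\ge t\Delta_2/2\}$ the charge is at most $1+4\log K/\Delta_2$. The complement has exponentially small probability, and there the charge is at most $1+H_t$. This proves convergence in mean. Theorem 3.1 supplies the converse. ∎

By Proposition 2.2, at least the fraction $1-\log2\approx31\%$ of the expected ledger is refundable in the limit $\varepsilon\to0$, at every configuration with a unique best dose. The fraction can approach one. For example, $\Delta_j=\log j$ gives $b_*=1$, whereas $A_\infty\ge\operatorname{sp}(0)\sim\sqrt{2\log K}$.

### 4.4 Tariffs that count the runners-up

Without monotonicity, Theorem 3.1 leaves room for the smaller tariff $\log n/\Delta_2$. For $K\ge3$ optional stopping rules it out, and the exact constraint has the form of Kraft's inequality for code lengths.

**Theorem 4.4 (Attainable counting tariffs).** *Let $0\le c_1=c_2\le c_3\le\cdots\le c_K<\infty$. The tariff $c_n/\Delta_2$ is attainable if and only if*
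$$
\sum_{j=1}^Ke^{-c_j}\le1.\tag{13}
$$

*Proof.* Assume (13), and let $\widehat n_t=\#\{k:U_{t,k}\ge M_t-D_t-5H_t\}$. Replace the finite value of $B_t^{(2)}$ by $(1+\varepsilon)c_{\widehat n_t}/\widehat\Delta_{t,2}$. Repeat the preceding proof with weights $p_k$ proportional to $e^{-c_k}$ on $N$, so that $p_k\ge e^{-c_k}$.

On a regular outcome, $y\le2\theta$ and $Y_j\ge-3\theta$ for every $j<J$. Hence $\widehat n_t\ge J$, and (12) gives $a\beta\ge c_J\ge\log(1/p_J)$. Lemma 4.2 applies, so the charge is safe. The strong law and the law of the iterated logarithm give $\widehat n_t\to n$. Convergence follows as before.

Conversely, let $B$ attain the tariff to tolerance $\varepsilon\le1$. We choose looks $t_K<\cdots<t_1$ and numbers $g_K,\ldots,g_1$ recursively. Given $g_i$ for $i>j$, put
$$
\nu^j=e_j-\sum_{i>j}g_ie_i.
$$
Choose $t_j$ after all looks already chosen, and so large that
$$
K^2e^{-t_j/16}\le\varepsilon,\qquad\mathbb E_{\nu^j}B_{t_j}\le(1+\varepsilon)c_j+2\varepsilon.
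$$
Then set $g_j=\varepsilon/(Kt_j)$ if $j\ge3$, and $g_j=0$ otherwise. The choice is possible because $\nu^j$ has $\Delta_2=1$ and $n=\max(j,2)$.

Take $\mu=-(g_1,\ldots,g_K)$ and $\lambda=1$. Let $\tau$ be the earliest $t_j$ at which dose $j$ leads, or $t_1$ if there is none. Let $E_j$ be the event that dose $j$ leads at each of $t_K,\ldots,t_j$. These events are disjoint, and $\tau=t_j$ on $E_j$. By (6),
$$
1\ge\mathbb E_\mu Z_\tau\ge e^{-\varepsilon}\sum_j\mathbb E_{\mu+e_j}\!\left[e^{-B_{t_j}};\,E_j\right].
$$
Under $\mu+e_j$, dose $j$ is best by at least $1/2$, so $E_j$ fails with probability at most $\varepsilon$. Up to look $t_j$, Pinsker's inequality bounds the total variation distance between the laws under $\mu+e_j$ and $\nu^j$ by $\frac12(t_j\sum_{i\le j}g_i^2)^{1/2}\le\varepsilon$. Jensen's inequality now gives
$$
1\ge e^{-\varepsilon}\sum_j\left\{e^{-(1+\varepsilon)c_j-2\varepsilon}-2\varepsilon\right\}.
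$$
Let $\varepsilon\to0$. ∎

Thus $\log n/\Delta_2$ can be approached for any one value of $n$, by charging more for larger values. In particular, all configurations with a single runner-up can be charged nearly $\log2/\Delta_2$, whatever $K$ is. For $K\ge3$ these separate optima violate (13) when combined, so there is no least tariff without monotonicity.

## 5 The refund schedule with many doses

The preceding results concern the final amount. To study timing, take one dose ahead of all the others by $\Delta$. It separates from them near look $t_0=2\log K/\Delta^2$. Define
$$
\psi(z)=\begin{cases}1,&0\le z\le1,\\z-\sqrt{z^2-1},&z\ge1.\end{cases}
$$

**Theorem 5.1 (Optimal charge at each look).** *Let $\mu=\Delta e_1$. Let $K,t\to\infty$ with $\log t=o(\log K)$ and $\sqrt{t/t_0}\to z\in[0,\infty)$. Put $\ell=\sqrt{2t\log K}$.*

1. *Every sequence of symmetric safe charges satisfies $\liminf\mathbb EB_t/\ell\ge\psi(z)$.*
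2. *For each fixed $\varepsilon\in(0,1]$, $\mathbb EB_t^\varepsilon/\ell\to\psi(z)$.*
3. *Every sequence of symmetric safe charges that are nondecreasing in time satisfies $\liminf\mathbb EB_t/\ell\ge\min(1,1/z)$.*
4. *The ledger satisfies $\mathbb EA_t/\ell\to\min(1,1/z)$.*

*Proof.* The two largest of $K-1$ standard normal variables are both $(1+o_P(1))\sqrt{2\log K}$. Hence $M_t/\ell\to\max(1,z)$ and $D_t/\ell\to(z-1)_+$ in probability.

For part 1, safety at zero means and Chernoff's bound give $\mathbb P_0(M_t-B_t\ge r\ell)\le K^{-r^2}$ for $r>0$. Let
$$
\bar\Lambda=\frac1K\sum_k\exp(\Delta U_{t,k}-\Delta^2t/2).
$$
An event $E$ that is invariant under relabeling has probability $\mathbb E_0[\bar\Lambda;E]$ under $\Delta e_1$. Therefore
$$
\mathbb P_{\Delta e_1}(M_t-B_t\ge r\ell)\le\mathbb P_{\Delta e_1}(\bar\Lambda>K^c)+K^{c-r^2}.
$$
Under $\Delta e_1$, the first term of $\bar\Lambda$ is $K^{z^2-1+o_P(1)}$, and the other terms have total mean below one. The right side thus vanishes when $(z^2-1)_+<c<r^2$. It follows that
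$$
B_t/\ell\ge\max(1,z)-\sqrt{(z^2-1)_+}-o_P(1)=\psi(z)-o_P(1).
$$
Since $B_t\ge0$, the bound also holds in mean.

For part 2, $H_t/\ell\to1$, so $B_t^{(1)}/\ell\to\psi(z)$ in probability. The bound $B_t^{(1)}\le H_t$ gives convergence in mean. Combine $B_t^\varepsilon\le\varepsilon+B_t^{(1)}$ with part 1.

Part 3 is part 1 when $z\le1$. When $z>1$, apply part 1 at the earlier look $\lfloor t/z^2\rfloor$.

For part 4, use (5), where now $g(u)=\mathbb E[S_K;\,S_K>u\Delta]$. Substituting $w=tp^2$,
$$
\frac{\mathbb EA_t}{\ell}=\int_0^1\frac{g\{\lfloor tp^2\rfloor/(p\sqrt t)\}}{\sqrt{2\log K}}\,dp.
$$
Since $S_K/\sqrt{2\log K}\to1$ in $L^1$, the integrand is bounded and tends to $\mathbf 1\{zp<1\}$ for almost every $p$. Dominated convergence completes the proof. ∎

Before separation, the ledger cannot be improved to first order. After separation, the fraction of it that must be kept is $1/(1+\sqrt{1-t_0/t})$.

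| $t/t_0$ | $\le1$ | $4/3$ | $2$ | $4$ | $\to\infty$ |
|---|---|---|---|---|---|
| Limiting optimal refund | 0% | 33% | 41% | 46% | 50% |

## 6 Limitations and extensions

**Constants.** The safety of $B^\varepsilon$ holds in finite samples, but its advantage over the ledger is asymptotic. The constants in $H_t$ were chosen for short proofs. They are too large to recommend the rule at Phase II sample sizes.

**Tied best doses.** The charge is always at most $\varepsilon+H_t$, so the confidence sequence remains consistent under ties. It then costs order $\sqrt{t\log t}$, against $\sqrt t$ for the ledger. By Hölder's inequality, any fixed convex combination of the two charges is safe.

**One charge for all levels.** The lower bounds concern corrections that, like the ledger, are chosen without reference to the level or clinical margin. They do not constrain every procedure designed for one specified test.

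**Other outcome models.** The proofs use independent Gaussian doses with a common known variance. For binary outcomes, the Hoeffding exponent used in [1] is not a likelihood ratio, so the argument for Theorem 3.1 does not transfer. Correlated doses and the optimal schedule outside the one-winner configuration remain open.

## 7 Conclusion

Part of the selection charge must be kept after the winner's optimism has vanished, because the same data can arise as a large deviation from a tie. In the original units, the least attainable monotone tariff is
$$
\max_{2\le j\le K}\frac{\sigma^2\log j}{\Delta_j}.
$$
Everything above it can eventually be refunded, to any tolerance, while keeping the additive GO rule and its anytime guarantee. With many doses and one winner, the ledger is first-order optimal among charges that never decrease, and allowing refunds eventually halves it.
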